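# AUDIT: THE PRICE OF LEARNING TO GENERATE GRADIENTS UNDER ARBITRARY CLIENT UNAVAILABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated learning (FL) server can compensate for absent clients by generating their gradients from cached history and from the clients that are present. We ask how much is lost when the generator must be learned during training. Suppose that the client losses span $r$ dimensions, where $r$ may equal the number of clients, and that every availability pattern that occurs admits an accurate but unknown linear generator. We determine the minimax nonconvex convergence rate after $T$ rounds, up to logarithmic factors that do not grow with $T$. Learning multiplies the squared approximation error of the best generator by $1+r/\log T$. This loss applies to every randomized server, and removing it takes a number of rounds exponential in $r$. A simple protocol, AUDIT, attains the rate. We also show that the amplification disappears under i.i.d. availability with a known law, and when an accurate generator belongs to a known class with short descriptions.

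## 1 INTRODUCTION

Clients in federated learning (FL) are often offline for long periods. If a client can be absent for $\tau$ rounds, waiting for everyone slows gradient descent by a factor of $\tau$. Ignoring the absent clients changes the objective.

The usual remedies reweight the received updates or reuse old ones (Gu et al., 2021; Wang & Ji, 2024). LOGIT (Anonymous, n.d.) instead trains a generator that predicts the missing gradients. Its convergence bound contains the approximation error of the best generator in a class, plus a vanishing statistical term. That decomposition is taken from learning with i.i.d. samples and is assumed to hold along the training trajectory. Under arbitrary unavailability, however, a generator is used at new points and with new sets of clients. Whether a learned generator can then be as useful as the best one is left open.

In this paper, we answer this question. Consider $L$-smooth losses with initial gap $\Delta$. Suppose that in each round some linear generator predicts the change of the global gradient between $\mathbf y$ and $\mathbf x$ with error at most $\zeta+\delta\|\mathbf x-\mathbf y\|$. Define

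$$
\Phi(\kappa)=\frac{L\Delta}{T}+\min\left\{\frac{\tau L\Delta}{T},\ \ \kappa^2\zeta^2+\frac{\kappa\tau\delta\Delta}{T}\right\}. \tag{1}
$$

A server that is given the generators reaches squared gradient norm $\mathcal O(\Phi(1))$. For a server that must learn them, we show that the optimal rate is $\Phi(\kappa_*)$ up to logarithmic factors, where

$$
\kappa_*^2=1+\frac{r}{\log T}. \tag{2}
$$

**Contributions.**

- We prove that every randomized server suffers the amplification (2), even with exact gradients and advance knowledge of the schedule. The bound places no restriction on the server's architecture, memory or computation.
- We propose AUDIT, which matches this lower bound up to a factor independent of $T$. It broadcasts one point per round, solves at most one linear program per round, and tolerates inexact replies.
- We identify two cases without amplification. Under i.i.d. availability with a known law, learning has a polynomial additive cost. For a known class of arbitrary nonlinear generators described by $D$ bits, it has additive cost $\tilde{\mathcal O}(\tau D)$ under any schedule.

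## 2 RELATED WORK

**Client availability.** MIFA caches the latest update of each client (Gu et al., 2021). Other methods correct for unknown or changing participation rates (Wang & Ji, 2024; Xiang et al., 2026). Tyurin (2025) gives tight complexities under arbitrary computation dynamics when the clients are identical or unrelated. Tyurin (2026) and Wang (2026) prove lower bounds under similarity assumptions. In these complexity results, the relation between the clients is known to the algorithm. We measure the cost of not knowing it.

**Gradient generation.** The methods closest to LOGIT and to ours are friend model substitution (Wang & Xu, 2022) and FedSteer (Zhang et al., 2026). The first replaces an absent client by a similar one. The second expresses its gradient through the cached gradients of other clients. FedSteer's analysis assumes independent participation and leaves the variance of the resulting update in the bound. Gradient coding (Tandon et al., 2017) also uses one linear decoder per availability pattern, but its decoders are known by design.

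**Learning with misspecification.** The closest mathematical precedent comes from bandits and reinforcement learning. There, linear approximation error is amplified by about the square root of the dimension unless exponentially many samples are used (Du et al., 2020; Lattimore et al., 2020). We borrow the idea of hiding information in nearly orthogonal vectors from that work. Its bounds do not apply here directly. Our server periodically receives the gradients of all clients, which give labeled data for every availability pattern at once, and it only needs to find a stationary point.

Our lower bound also uses sequential hiding, as in Carmon et al. (2020). The upper bound combines anchored gradient differences (Johnson & Zhang, 2013), the determinant argument for eluder dimension (Russo & Van Roy, 2013), and the tensor-power argument of Alon (2009). The special cases use the center-of-gravity method and the halving algorithm (Littlestone, 1988).

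## 3 PROPOSED METHODOLOGY

This section describes the model, the generator, and the protocol that trains it.

### 3.1 PRELIMINARIES

There are $N$ clients with losses $F_n:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1N\sum_nF_n$. Write $\mathbf u=(1/N,\dots,1/N)$.

A *schedule* is a sequence of client sets $\mathcal A_1,\mathcal A_2,\dots$. In round $t$, the server broadcasts at most $B$ points. Each client in $\mathcal A_t$ returns its loss and gradient at those points. A *server* is any randomized rule for choosing these points and a final output $\hat{\mathbf x}$ from the replies received so far. Our algorithms use $B=1$.

Replies are exact unless stated otherwise. We write $g_n(\mathbf x)$ for a reported gradient. The letters $c$ and $C$ denote positive absolute constants.

### 3.2 GRADIENT GENERATOR

Fix $R\ge1$. Let $\mathcal W(\mathcal A)$ be the set of vectors $\mathbf w\in\mathbb R^N$ supported on $\mathcal A$ with $\|\mathbf w\|_1\le R$.

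**Audits.** To *audit* $\mathbf x$, the server broadcasts it until every client has replied. It stores one reply per client, together with their mean loss $\hat f(\mathbf x)$ and mean gradient $\bar g(\mathbf x)$.

**Gradient generation.** Given an audited anchor $\mathbf y$ and weights $\mathbf w\in\mathcal W(\mathcal A_t)$, the server generates

$$
\tilde g=\bar g(\mathbf y)+\sum_{n\in\mathcal A_t}w_n\big(g_n(\mathbf x)-g_n(\mathbf y)\big). \tag{3}
$$

It keeps a list $\mathcal V\subset\mathbb R^N$ of *witnesses*, shared by all availability patterns. For a tolerance $\alpha$, it uses any weights satisfying

$$
\mathbf w\in\mathcal W(\mathcal A_t),\qquad |\langle\hat{\mathbf v},\mathbf u-\mathbf w\rangle|\le2\alpha\quad\text{for all }\hat{\mathbf v}\in\mathcal V. \tag{4}
$$

Finding such weights is a linear program.

**Generator update.** Suppose that the weights $\mathbf w$ produced a poor step at $\mathbf x$, and that $\mathbf x$ has since been audited. Put $\hat D_n=g_n(\mathbf x)-g_n(\mathbf y)$. Let $\boldsymbol\theta$ be the unit vector along $\sum_n(u_n-w_n)\hat D_n$. The new witness is

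$$
\hat{\mathbf v}=\big(\langle\boldsymbol\theta,\hat D_n\rangle\big)_{n=1}^N. \tag{5}
$$

### 3.3 FL PROTOCOL

For a target accuracy $\varepsilon$, set

$$
s=\frac{\varepsilon}{4L},\qquad \ell=\min\left\{\tau,\ 1+\left\lfloor\frac{\alpha}{2\delta s}\right\rfloor\right\}, \tag{6}
$$

with $\ell=\tau$ when $\delta=0$. Each *phase* takes $\ell$ steps with generated gradients and then checks the loss.

---

**Algorithm 1** AUDIT

**Require:** $\varepsilon,\alpha,L,\delta,\tau,R$.

**Output:** The first audited point $\mathbf x$ with $\|\bar g(\mathbf x)\|\le\varepsilon$.

1. Set $\mathbf y=\mathbf 0$ and $\mathcal V=\emptyset$. Audit $\mathbf y$.
2. Set $\mathbf x_0=\mathbf y$. For $i=0,\dots,\ell-1$, use one round to broadcast $\mathbf x_i$, choose weights by (4), and compute $\tilde g$ by (3). Set $\mathbf x_{i+1}=\mathbf x_i-s\tilde g/\|\tilde g\|$, using any unit direction if $\tilde g=\mathbf 0$.
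3. Audit $\mathbf x_\ell$.
4. **Accept** if $\hat f(\mathbf x_0)-\hat f(\mathbf x_\ell)\ge\ell s\varepsilon/4$. In that case, set $\mathbf y=\mathbf x_\ell$ and go to line 2.
5. Otherwise **reject**. Audit the middle index of the path and keep the part with the smaller average decrease of $\hat f$ per step. Repeat until one step $\mathbf x_i\to\mathbf x_{i+1}$ remains.
6. Add the witness (5) for that step to $\mathcal V$. Keep $\mathbf y$ and go to line 2.

---

## 4 CONVERGENCE ANALYSIS

We use four assumptions.

**Assumption 1.** *Each $\nabla F_n$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.*

**Assumption 2.** *The functions $F_1,\dots,F_N$ span a space of dimension at most $r$.*

**Assumption 3.** *Each client is available at least once in every $\tau$ consecutive rounds.*

**Assumption 4.** *For every $t$ there is $\mathbf w_t^*\in\mathcal W(\mathcal A_t)$ such that the residual $E_t=f-\sum_nw^*_{t,n}F_n$ satisfies*

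$$
\|\nabla E_t(\mathbf x)-\nabla E_t(\mathbf y)\|\le\zeta+\delta\|\mathbf x-\mathbf y\|\qquad\text{for all }\mathbf x,\mathbf y.
$$

Assumption 2 always holds with $r=N$. Assumption 4 says that a good generator exists, and $\zeta^2$ plays the role of LOGIT's approximation error. The server knows the scalar parameters but not the weights $\mathbf w_t^*$. We write $\lambda=18+4\log_2(rR\tau)$.

**Theorem 1.** *(Upper bound): Let Assumptions 1–4 hold. For an integer $k\ge1$, put*

$$
\kappa^2=11\Big(1+\frac rk\Big)\lambda^{1/k},\qquad M_k=k\lambda\binom{r+k-1}{k}.
$$

*Let $\varepsilon>0$ satisfy $\varepsilon\ge40\kappa\zeta$, and set $\alpha=\varepsilon/(20\kappa)$. Then AUDIT returns a point with $\|\nabla f(\hat{\mathbf x})\|\le2\varepsilon$ within*

$$
\frac{32L\Delta}{\varepsilon^2}+\frac{320\kappa\tau\delta\Delta}{\varepsilon^2}+\tau(M_k+2)\big(3+\lceil\log_2\tau\rceil\big) \tag{7}
$$

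*rounds. This remains true if reported gradients have errors up to $\alpha/(4R)$ and reported losses have errors up to $s\varepsilon/64$.*

The integer $k$ trades learning time against amplification. For $k=1$, the additive cost is $\tilde{\mathcal O}(r\tau)$ and $\kappa^2=\tilde{\mathcal O}(r)$. For $k=r+\lceil\log_2\lambda\rceil$, we have $\kappa^2\le44$, but the additive cost is exponential in $r$. The tolerance to errors covers stochastic replies with sufficiently large mini-batches. The proof is in Appendix A.1.

The next theorem shows that this trade-off is unavoidable.

**Theorem 2.** *(Lower bound): Let $4\le r\le N$, $R\ge C\sqrt r$, $T\ge\tau$ and $B\ge1$. There are a schedule and a dimension $d=\mathcal O(T\log(4BT))$ with the following property. For every randomized server, even one that knows the schedule, there are losses satisfying Assumptions 1–4 for which the output after $T$ rounds obeys*

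$$
\|\nabla f(\hat{\mathbf x})\|^2\ \ge\ c\,\Phi\left(\sqrt{1+\frac{r}{\log(4BT)}}\right) \tag{8}
$$

*with probability at least $15/16$. If $T\le c\tau r/\log(4BT)$, the right-hand side can be replaced by $c\tau L\Delta/T$, even when $\zeta=\delta=0$.*

In the hard instance, each outage hides a new descent direction. The available clients hold enough information to reconstruct it. However, the weights that do so are almost indistinguishable from many wrong weights on all earlier data. The server learns the direction only when the outage ends, and the next outage has a different availability pattern. The proof is in Appendix A.2.

Let $\mathcal E(T)$ be the infimum of all $E$ such that some server with $B=1$ achieves $\|\nabla f(\hat{\mathbf x})\|^2\le E$ after $T$ rounds, with probability at least $1/2$, on every instance satisfying Assumptions 1–4 in every dimension.

**Corollary 3.** *(Minimax rate): If $4\le r\le N$, $R\ge C\sqrt r$ and $T\ge(r\tau\lambda^2)^2$, then*

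$$
c\,\Phi(\kappa_*)\ \le\ \mathcal E(T)\ \le\ C\lambda^2\,\Phi(\kappa_*).
$$

The factor $\lambda^2$ does not depend on $T,L,\Delta,\zeta$ or $\delta$. The proof is in Appendix A.3.

**Theorem 4.** *(Special cases): Let Assumption 1 hold, and let $\varepsilon>0$ satisfy $\varepsilon\ge32\zeta$. In each case below, a server finds a point with $\|\nabla f\|\le\varepsilon$ within*

$$
\mathcal O\left(\frac{(L+\tau\delta)\Delta}{\varepsilon^2}+T_0\right)
$$

*rounds, in expectation in case (b).*

*(a) Assumption 3 holds. A known finite class $\mathcal H$ consists of arbitrary maps from $t,\mathcal A_t,\mathbf x,\mathbf y$, all gradients at $\mathbf y$, and the available gradients at $\mathbf x$, to $\mathbb R^d$. One member always predicts $\nabla f(\mathbf x)$ within $\zeta+\delta\|\mathbf x-\mathbf y\|$. Then $T_0=\tau\log(2\tau)\log(2|\mathcal H|)$.*

*(b) The sets $\mathcal A_t$ are i.i.d. with a known law, and the expected length of an audit is at most the integer $\tau$. Some unknown rule $\mathcal A\mapsto\mathbf w^*_{\mathcal A}\in\mathcal W(\mathcal A)$ satisfies the inequality in Assumption 4 in root mean square over $\mathcal A$, for each $\mathbf x,\mathbf y$. Then $T_0=\tau^2N^2\log(2R\tau)$.*

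Case (a) with $|\mathcal H|=1$ is the server that is given the generator. Together with the option of waiting for all clients, it gives the rate $\mathcal O(\Phi(1))$ for $T\ge C\tau\log(2\tau)$. Case (b) includes Bernoulli participation, with $\tau=\mathcal O(\log(2N)/p_{\min})$ for the smallest participation probability $p_{\min}$. The proof is in Appendix A.4.

## 5 EXAMPLES AND DISCUSSION

**When a generator exists.** Under label skew, $F_n=\sum_j\pi_{nj}G_j$ is a mixture of class losses. Suppose that in every round the global class proportions are a linear combination of the available clients' proportions, with weights of $\ell_1$-norm at most $R$. Then Assumption 4 holds with $\zeta=\delta=0$. If each empirical gradient is uniformly within $\omega$ of this model, it holds with $\zeta=4R\omega$ and $\delta=0$. Hessian similarity gives the complementary case $\zeta=0$, $\delta>0$.

**Size of the gap.** Take $r=N$, $\tau=\lceil\kappa_*^2\rceil$, $\delta=0$ and $\zeta^2=L\Delta/T$, in the range of Corollary 3. A server that is given the generator attains $\mathcal O(L\Delta/T)$, as under full participation. A server that must learn it has worst-case error $\Omega(\tau L\Delta/T)$, which is the rate of waiting for everyone. The entire benefit of generation, a factor of order $1+N/\log T$, is lost.

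**Scope.** The results are theoretical and count communication rounds. The model allows parallel queries but not sequential local steps within a round. Theorem 2 is a worst-case statement in which the losses depend on the schedule. The servers in Theorem 4 need not be computationally efficient.

## 6 CONCLUSION

We determined the cost of learning a linear gradient generator under arbitrary client unavailability. Its squared approximation error is amplified by $1+r/\log T$, no server avoids this, and AUDIT matches the bound up to a factor independent of $T$. Known i.i.d. availability, or a known class with short descriptions, removes the amplification. Closing the remaining logarithmic gap and allowing local steps remain open.

## REFERENCES

- N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 2009.
- Anonymous. LOGIT: Learning to generate gradients for federated learning with arbitrary client unavailability. Manuscript, n.d.
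- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.
- X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. *NeurIPS*, 2021.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
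- R. Tandon, Q. Lei, A. Dimakis, N. Karampatziakis. Gradient coding. *ICML*, 2017.
- A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*, 2025.
- A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Wang, J. Xu. Combating client dropout in federated learning via friend model substitution. arXiv:2205.13222, 2022.
- R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.
- S. Wang, M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. *ICLR*, 2024.
- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Resilience beyond stationary client unavailability. arXiv:2609.04763, 2026.
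- H. Zhang et al. FedSteer: Taming extreme gradient staleness in federated learning with corrective projections and caching. arXiv:2606.10124, 2026.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

The following lemma will bound the number of witnesses.

**Lemma 5.** *Let $\kappa$ and $M_k$ be as in Theorem 1, and let $\Gamma\ge1$ satisfy $1+\Gamma^2\le2^\lambda$. Suppose that $\mathbf v_1,\dots,\mathbf v_M$ lie in a space of dimension at most $r$, and that vectors $\mathbf a_1,\dots,\mathbf a_M$ satisfy*

$$
\langle\mathbf a_i,\mathbf v_i\rangle\ge\kappa,\qquad |\langle\mathbf a_i,\mathbf v_j\rangle|\le1\ \ (j<i),\qquad |\langle\mathbf a_i,\mathbf v_j\rangle|\le\Gamma\ \ (\text{all }i,j).
$$

*Then $M\le M_k$.*

*Proof.* Suppose otherwise, and truncate the sequence so that $M=\lfloor M_k\rfloor+1\le2M_k$. The symmetric tensors $V_j=\mathbf v_j^{\otimes k}$ span a space of dimension at most

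$$
D=\binom{r+k-1}{k}\le e^k(1+r/k)^k.
$$

Since $11\ge4e$, we have $\kappa^{2k}\ge4^kD\lambda\ge4M_k\ge2M$.

Work in the span of the $V_j$, and let $A_i$ be the projection of $\mathbf a_i^{\otimes k}$ onto it. Then $\langle A_i,V_j\rangle=\langle\mathbf a_i,\mathbf v_j\rangle^k$. Define the positive definite operators

$$
G_i=\Gamma^{-2k}\sum_{j\le M}V_jV_j^\top+\sum_{j<i}V_jV_j^\top.
$$

The hypotheses give $A_i^\top G_iA_i\le2M$. By the Cauchy–Schwarz inequality, $V_i^\top G_i^{-1}V_i\ge\kappa^{2k}/(2M)\ge1$. Hence $\det G_{i+1}\ge2\det G_i$. On the other hand, $G_{M+1}=(1+\Gamma^{2k})G_1$. Therefore

$$
2^M\le(1+\Gamma^{2k})^D\le2^{k\lambda D}=2^{M_k},
$$

a contradiction. ∎

**Feasibility.** Consider a witness formed at $\mathbf x$ with anchor $\mathbf y$. Let $D_n=\nabla F_n(\mathbf x)-\nabla F_n(\mathbf y)$, and let $\mathbf v=(\langle\boldsymbol\theta,D_n\rangle)_n$ be the exact version of the witness. For $\|\mathbf a\|_1\le2R$, the accuracy of the replies gives

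$$
\Big\|\sum_na_n(\hat D_n-D_n)\Big\|\le\alpha,\qquad |\langle\hat{\mathbf v}-\mathbf v,\mathbf a\rangle|\le\alpha. \tag{9}
$$

This applies to $\mathbf a=\mathbf u-\mathbf w$ whenever $\|\mathbf w\|_1\le R$.

We have $\|\mathbf x-\mathbf y\|\le(\ell-1)s$ and $\zeta\le\alpha/2$. Thus (6) and Assumption 4 give $|\langle\mathbf v,\mathbf u-\mathbf w_t^*\rangle|\le\alpha$ for every $t$. By (9), $\mathbf w_t^*$ always satisfies (4).

**A rejection exposes a large error.** Consider a step from $\mathbf x$ to $\mathbf x^+$, and let $\mathbf e=\nabla f(\mathbf x)-\tilde g$. The unit direction used in the step has inner product at least $\|\tilde g\|-\|\mathbf e\|\ge\|\nabla f(\mathbf x)\|-2\|\mathbf e\|$ with $\nabla f(\mathbf x)$. Smoothness gives

$$
f(\mathbf x)-f(\mathbf x^+)\ge s\big(\|\nabla f(\mathbf x)\|-2\|\mathbf e\|-\varepsilon/8\big). \tag{10}
$$

Bisection keeps the average decrease of $\hat f$ below $s\varepsilon/4$. The remaining step therefore decreases $f$ by less than $9s\varepsilon/32$. Its starting point has been audited. Since $\kappa\ge3$, reported gradients have error at most $\varepsilon/240$. So if the algorithm has not stopped, $\|\nabla f(\mathbf x)\|>239\varepsilon/240$. Now (10) implies

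$$
\|\mathbf e\|>\varepsilon/4. \tag{11}
$$

Let $\mathbf a=\mathbf u-\mathbf w$ for the weights used in this step. By (3), $\mathbf e$ is within $(1+2R)\alpha/(4R)\le\alpha$ of $\sum_na_nD_n$. Applying (9) twice and using $\varepsilon/4=5\kappa\alpha$, we obtain

$$
\langle\mathbf v,\mathbf a\rangle\ge\Big\|\sum_na_n\hat D_n\Big\|-\alpha\ge\|\mathbf e\|-3\alpha\ge3\kappa\alpha.
$$

In particular, the direction $\boldsymbol\theta$ in (5) is well defined.

**Number of witnesses.** Let $\mathbf v_i,\mathbf a_i$ belong to the $i$-th witness. By (4) and (9), $|\langle\mathbf a_i,\mathbf v_j\rangle|\le3\alpha$ for $j<i$. For all $i,j$, smoothness gives

$$
|\langle\mathbf a_i,\mathbf v_j\rangle|\le2R\cdot L\tau s=10R\tau\kappa\alpha.
$$

Each $\mathbf v_j$ is orthogonal to every $\mathbf a$ with $\sum_na_nF_n=0$. By Assumption 2, the $\mathbf v_j$ therefore lie in a space of dimension at most $r$.

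Apply Lemma 5 to $\mathbf v_j/(3\alpha)$ with $\Gamma=4R\tau\kappa$. Its condition holds because $\kappa^2\le22r\lambda$, so that

$$
1+\Gamma^2\le353(rR\tau)^2\lambda\le2^{\lambda/2}\cdot2^{\lambda/2}.
$$

There are at most $M_k$ witnesses.

**Number of rounds.** An audit lasts at most $\tau$ rounds. Each accepted phase lowers $\hat f$ by at least $\ell s\varepsilon/4$, and the total decrease is at most $\Delta+s\varepsilon/32$. There are thus at most $16L\Delta/(\ell\varepsilon^2)+1$ accepted phases, each of at most $2\tau$ rounds.

There are at most $M_k+1$ other phases, each of at most $\tau(2+\lceil\log_2\tau\rceil)$ rounds. Adding the initial audit and using $\tau/\ell\le1+10\kappa\tau\delta/L$ gives (7). The output satisfies $\|\nabla f\|\le\varepsilon+\varepsilon/240$. ∎

### A.2 PROOF OF THEOREM 2

Put

$$
J=\lfloor T/\tau\rfloor+1\le2T/\tau,\qquad q=\lceil8\ln(4BT)\rceil.
$$

Write $\mathbf x=(\mathbf x_1,\dots,\mathbf x_J)$ with blocks in $\mathbb R^q$. Draw independent *keys* $\mathbf b_1,\dots,\mathbf b_J$ uniformly from $\{\pm q^{-1/2}\}^q$, and let $\rho_j=\|\mathbf x_j-\mathbf b_j\|$.

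**Step 1: Gates.** Fix a smooth nondecreasing function $\psi$ that is $0$ on $(-\infty,0]$, positive on $(0,\infty)$, and $1$ on $[1,\infty)$. Set $I_0=1$ and

$$
I_j=\psi(2-8\rho_j),\qquad U_j=\psi(3-8\rho_j),\qquad \gamma_j=I_{j-1}\,\psi\Big(1-\sum_{i\ge j}U_i^2\Big).
$$

At most one gate $\gamma_j$ is nonzero at any point. Indeed, if $j<j'$ and $\gamma_{j'}>0$, then $\rho_{j'-1}<1/4$. This gives $U_{j'-1}=1$ and $\gamma_j=0$. Wherever a gate vanishes, so do all its derivatives.

The gradient and Hessian of each gate have norm at most $C$. To see this, let $Z=\sum_{i\ge j}U_i^2$. Its summands depend on different blocks, so $\|\nabla^2Z\|\le C$ and $\|\nabla Z\|^2\le CZ$. The derivatives of $\psi(1-Z)$ vanish unless $Z\le1$, and the claim follows from the chain and product rules.

Fix a smooth, concave, nondecreasing function $\chi$ with $\chi(t)=t$ on $[0,2]$ and $\chi$ constant on $[3,\infty)$. The map $\pi(\mathbf z)=\chi(\|\mathbf z\|)\mathbf z/\|\mathbf z\|$ is the identity on the ball of radius $2$. It is $1$-Lipschitz, has norm at most $3$, and has second derivative bounded by $C$.

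For $\mathbf c=(\mathbf c_1,\dots,\mathbf c_J)$, define

$$
H_{\mathbf c}(\mathbf x)=\sum_j\gamma_j(\mathbf x)\,\langle\mathbf c_j,\pi(\mathbf x_j)\rangle.
$$

This function is linear in $\mathbf c$. At most one summand is active at a time, so there is an absolute constant $C_0$ with

$$
\|\nabla H_{\mathbf c}\|,\ \|\nabla^2H_{\mathbf c}\|\le C_0\max_j\|\mathbf c_j\|. \tag{12}
$$

**Step 2: The objective.** Fix a smooth nondecreasing function $W$ that is constant near $0$, vanishes on $[1/2,\infty)$, and has $W'\ge C_0+3$ on $[1/8,3/8]$. Let

$$
P(\mathbf x)=\tfrac12\|\mathbf x\|^2+\sum_jW(\rho_j),\qquad f=P-H_{\mathbf b}.
$$

Then $\|\nabla^2P\|\le C$, $f(\mathbf 0)=0$ and $\inf f\ge-CJ$.

**Lemma 6.** *If $\rho_J>1/2$, then $\|\nabla f(\mathbf x)\|\ge3/8$.*

*Proof.* Suppose first that some $\rho_j\in[1/8,3/8]$. Then $\|\mathbf x_j\|\le11/8$, and (12) gives

$$
\|\nabla_{\mathbf x_j}f\|\ge(C_0+3)-11/8-C_0>1.
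$$

Otherwise, all gates are locally constant. Let $j$ be the smallest index such that $\rho_i>3/8$ for all $i\ge j$. Either $j=1$ or $\rho_{j-1}<1/8$, so $\gamma_j=1$. Hence

$$
\nabla_{\mathbf x_j}f=\mathbf x_j-D\pi(\mathbf x_j)^\top\mathbf b_j+W'(\rho_j)\frac{\mathbf x_j-\mathbf b_j}{\rho_j}.
$$

If $\|\mathbf x_j\|\le2$, this vector has norm $\rho_j+W'(\rho_j)>3/8$. If $\|\mathbf x_j\|>2$, its last term vanishes and its norm is at least $2-1$. ∎

**Step 3: Clients and schedule.** Let $m$ be the largest power of two not exceeding $r/4$. In Step 4 we fix matrices $\Xi_j\in\{\pm1\}^{m\times q}$ and sets $K_j\subseteq\{1,\dots,m\}$, independently of the keys.

Every client has a loss of the form $P-H_{\mathbf c}$. Divide time into cycles of $\tau$ rounds. Everyone is available in the last round of each cycle. The other rounds of cycle $j$ form *outage $j$*.

| Type | Number | Coefficient $\mathbf c_j$ | Available in outage $j$ |
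|---|---|---|---|
| Reference client | $1$ | $\mathbf 0$ | Yes |
| Code client $n$ | $m$ | Row $n$ of $\Xi_j/\sqrt q$ | Yes |
| Key client $n$ | $m$ | $\mathbf 0$ if $n\in K_j$, otherwise $\mathbf b_j$ | If and only if $n\in K_j$ |
| Balancing client | $N-2m-1$ | The common vector that makes the mean of all $N$ coefficients equal $\mathbf b_j$ | No |

There are at least $N/4$ balancing clients, so every coefficient has norm at most $6$. By (12), each loss is $C$-smooth. The mean loss is $f$. There are at most $2m+2\le r$ distinct losses, so Assumption 2 holds. Assumption 3 holds by construction.

**Step 4: Accurate generators exist.** In the last round of a cycle, take $\mathbf w^*=\mathbf u$. In an outage, we choose the reference client's weight so that all weights sum to one. The term $P$ then cancels from the residual.

Write $\mathbf c_{i,n}$ for the $i$-th coefficient of client $n$. If

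$$
\Big\|\sum_nw_n^*\mathbf c_{i,n}-\mathbf b_i\Big\|\le\beta\qquad\text{for all }i, \tag{13}
$$

then (12) bounds both the gradient and the Hessian of the residual by $C_0\beta$.

*Case $m\ge q$.* We use the following consequence of Vershynin (2018, Theorem 4.6.1). If $X$ is an $m\times2q$ matrix of independent uniform signs and $m\ge q$, then $\|X^\top X/m-\mathrm{Id}\|\le C\sqrt{q/m}$ with probability at least $1-2e^{-q}$.

Draw all $\Xi_j$ and $K_j$ independently and uniformly. Apply this bound to each pair $[\Xi_i\ \Xi_j]$, and apply Hoeffding's inequality to $|K_j\setminus K_i|$. Since $4J^2e^{-q}<1$, we can fix a choice such that, for all $i,j$,

$$
\Big\|\frac{\Xi_i^\top\Xi_j}{m}-\mathbb 1_{i=j}\,\mathrm{Id}\Big\|\le C\sqrt{\frac qm},\qquad
\Big|\frac{4|K_j\setminus K_i|}{m}-\mathbb 1_{i\ne j}\Big|\le4\sqrt{\frac qm}. \tag{14}
$$

In outage $j$, give the code clients the weight vector $\sqrt q\,\Xi_j\mathbf b_j/m$. Give each available key client the weight $4/m$. Then

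$$
\sum_nw_n^*\mathbf c_{i,n}=\frac{\Xi_i^\top\Xi_j}{m}\mathbf b_j+\frac{4|K_j\setminus K_i|}{m}\mathbf b_i.
$$

By (14), condition (13) holds for every choice of keys, with $\beta=C\sqrt{q/m}$. The code weights have $\ell_1$-norm at most $\sqrt{q/m}\,\|\Xi_j\mathbf b_j\|\le C\sqrt q$. Thus $\|\mathbf w^*\|_1\le C\sqrt r\le R$.

*Case $m<q$.* Choose $\Xi_j$ and $K_j$ arbitrarily, and put all the weight on the reference client. Then (13) holds with $\beta=1$.

Since $m>r/8$, in both cases we may take

$$
\beta=C/\kappa,\qquad\text{where }\kappa^2=1+r/\log(4BT).
$$

*Exact variant.* If $Jq\le m$, we may instead take the $\Xi_j$ to be disjoint column blocks of an $m\times m$ Hadamard matrix, and set $K_j=\emptyset$. The code weights $\sqrt q\sum_i\Xi_i\mathbf b_i/m$ have $\ell_1$-norm at most $\sqrt{qJ}\le\sqrt m$. They satisfy (13) with $\beta=0$.

**Step 5: No server finds the keys early.** Fix $\mathbf z\in\mathbb R^q$. If $\|\mathbf z-\mathbf b_i\|\le1/2$, then $\mathbf z\ne\mathbf 0$ and $\langle\mathbf z/\|\mathbf z\|,\mathbf b_i\rangle\ge\sqrt3/2$. Hoeffding's inequality gives

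$$
\Pr\big[\|\mathbf z-\mathbf b_i\|\le1/2\big]\le e^{-3q/8}. \tag{15}
$$

Define an auxiliary run with the same server and the same random seed. During cycle $j$, its replies come from modified losses in which $W(\rho_i)$, $I_i$ and $U_i$ are replaced by zero for all $i\ge j$.

In these losses, $\gamma_i=0$ for $i>j$. A client's modified loss therefore depends on the keys only through $\mathbf b_1,\dots,\mathbf b_{j-1}$ and its own coefficient $\mathbf c_j$. For a client available in outage $j$, that coefficient does not depend on any key.

Consequently, every point broadcast in cycle $j$ of the auxiliary run is a function of the seed and $\mathbf b_1,\dots,\mathbf b_{j-1}$. This includes the last round of the cycle, whose points are chosen before its replies arrive. Since $T<J\tau$, the output is independent of $\mathbf b_J$.

Consider the event that every point broadcast in each cycle $j$ has $\rho_i>1/2$ for all $i\ge j$, and that the output has $\rho_J>1/2$. By (15), it fails with probability at most

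$$
(BT+1)Je^{-3q/8}\le\frac{4BT^2}{(4BT)^3}\le\frac1{16}.
$$

On this event, the modified and true losses agree near every broadcast point. By induction over the rounds, the auxiliary and true runs coincide. Lemma 6 then gives $\|\nabla f(\hat{\mathbf x})\|\ge3/8$. By averaging, some fixed choice of keys gives this conclusion with probability at least $15/16$ over the seed.

**Step 6: Scaling.** For $a,\Lambda>0$, replace each loss by $(a^2/\Lambda)F_n(\Lambda\mathbf x/a)$. The losses are now $C\Lambda$-smooth, and the initial gap is at most $CJa^2/\Lambda$. The residuals satisfy $\|\nabla E_t\|\le C\beta a$ and $\|\nabla^2E_t\|\le C\beta\Lambda$. With probability at least $15/16$, the output has squared gradient norm at least $9a^2/64$.

Each of the following choices satisfies Assumptions 1–4.

1. If $\zeta>0$, take $\Lambda=cL$ and $a^2=c\min\{\Lambda\Delta/J,\ \zeta^2/\beta^2\}$. The error is at least $c\min\{\tau L\Delta/T,\ \kappa^2\zeta^2\}$.
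2. If $\delta>0$, take $\Lambda=c\min\{L,\delta/\beta\}$ and $a^2=c\Lambda\Delta/J$. The error is at least $c\min\{\tau L\Delta/T,\ \kappa\tau\delta\Delta/T\}$.
3. Use the construction with cycles of length one, so that $J=T+1$ and all residuals vanish. Take $\Lambda=cL$ and $a^2=c\Lambda\Delta/J$. The error is at least $cL\Delta/T$.

The largest of these bounds is at least $c\,\Phi(\kappa)$, which proves (8).

Finally, $T\le c\tau r/\log(4BT)$ implies $Jq\le m$. The exact variant, with $\Lambda=cL$ and $a^2=c\Lambda\Delta/J$, then gives error at least $c\tau L\Delta/T$. ∎

### A.3 PROOF OF COROLLARY 3

The lower bound is Theorem 2 with $B=1$.

For the upper bound, take $k=\lfloor\log T/(2\log(2r))\rfloor\ge1$. Then $M_k\le\lambda(2r)^k\le\lambda\sqrt T$. The last term of (7) is therefore at most $2\tau\lambda^2\sqrt T\le T/2$. Moreover,

$$
\kappa^2\le11\lambda\Big(1+\frac{4r\log(2r)}{\log T}\Big)\le C\lambda^2\kappa_*^2.
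$$

With $\varepsilon^2=C(L\Delta/T+\kappa^2\zeta^2+\kappa\tau\delta\Delta/T)$, Theorem 1 applies and AUDIT stops within $T$ rounds.

Alternatively, the server can audit every iterate of gradient descent with step size $1/L$ and return the one with the smallest gradient. This gives squared gradient norm at most $2L\Delta/\lfloor T/\tau\rfloor\le4\tau L\Delta/T$. Choosing the method with the smaller bound proves the claim. ∎

### A.4 PROOF OF THEOREM 4

In both cases we use the phases of Algorithm 1 with $\alpha=\varepsilon/16$. Every point at which a gradient is generated then satisfies $\zeta+\delta\|\mathbf x-\mathbf y\|\le\alpha$. There are at most $16L\Delta/(\ell\varepsilon^2)$ accepted phases, and $\tau/\ell\le1+8\tau\delta/L$.

**Case (a).** Maintain a set of surviving generators, initially $\mathcal H$. If some closed ball of radius $\alpha$ contains the predictions of more than half of the survivors, use its center as $\tilde g$. Otherwise, use any vector.

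After a rejection, bisect as before. At the resulting point, delete every generator whose prediction is farther than $\alpha$ from the true gradient. The accurate generator always survives.

Unless the algorithm has stopped, the derivation of (11) gives $\|\tilde g-\nabla f\|>\varepsilon/4=4\alpha$ at this point. Suppose that more than half of the generators survived. Then the ball of radius $\alpha$ around $\nabla f$ contains a majority of the predictions, so $\tilde g$ was also the center of a majority ball. The two balls intersect, which gives $\|\tilde g-\nabla f\|\le2\alpha$, a contradiction.

There are thus at most $\log_2|\mathcal H|$ updates. The round count of Appendix A.1 completes the proof.

**Case (b).** Let $\mathcal Q$ be the set of matrices $\mathbb E[(\mathbf u-\mathbf w)(\mathbf u-\mathbf w)^\top]$ obtained from randomized rules $\mathcal A\mapsto\mathbf w\in\mathcal W(\mathcal A)$. It is compact and convex, and has dimension at most $N^2$. Let $Q^*\in\mathcal Q$ correspond to the accurate rule.

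Maintain a convex set $\mathcal K\subseteq\mathcal Q$, initially $\mathcal Q$. In each phase, use (3) with a rule whose matrix $Q$ is the centroid of $\mathcal K$.

Let $Z(\mathbf x)$ be the Gram matrix of the vectors $\nabla F_n(\mathbf x)-\nabla F_n(\mathbf y)$. Each iterate is chosen before the next availability set is drawn. The generation error $\mathbf e_i$ therefore satisfies

$$
\mathbb E\big[\|\mathbf e_i\|^2\mid\text{past}\big]=\langle Q,Z(\mathbf x_i)\rangle. \tag{16}
$$

After a rejection, audit all points of the phase instead of bisecting. Stop if one has gradient norm at most $\varepsilon$. Otherwise, if some point has $\langle Q,Z(\mathbf x_i)\rangle>4\alpha^2$, intersect $\mathcal K$ with the halfspace $\{Q':\langle Q',Z(\mathbf x_i)\rangle\le4\alpha^2\}$. If neither happens, call the phase a *false alarm* and keep $\mathcal K$.

*Number of cuts.* At all these points, $\langle Q^*,Z\rangle\le\alpha^2$. Smoothness also gives $\langle Q',Z\rangle\le(2RL\tau s)^2=64R^2\tau^2\alpha^2$ for every $Q'\in\mathcal Q$. With $\vartheta=1/(64R^2\tau^2)$, the set $(1-\vartheta)Q^*+\vartheta\mathcal Q$ therefore always stays in $\mathcal K$.

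By Grünbaum (1960), a halfspace that excludes the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Measuring volume in the affine hull of $\mathcal Q$, the number of cuts is at most $M=3N^2\ln(1/\vartheta)$.

*Number of false alarms.* Put

$$
Y_i=\|\mathbf e_i\|\cdot\mathbb 1\{\langle Q,Z(\mathbf x_i)\rangle\le4\alpha^2\}.
$$

By (16), $Y_i$ has conditional second moment at most $4\alpha^2$ and conditional mean at most $2\alpha$. In a false alarm, summing (10) gives $\sum_iY_i>5\ell\varepsilon/16=5\ell\alpha$.

Apply Chebyshev's inequality to the martingale $\sum_i(Y_i-\mathbb E[Y_i\mid\text{past}])$. Given the earlier phases, a false alarm has probability at most

$$
\frac{4\ell\alpha^2}{(3\ell\alpha)^2}\le\frac1{2\ell}.
$$

At most $G=16L\Delta/(\ell\varepsilon^2)+M+1$ phases are not false alarms. Let $X_h$ count the false alarms among the first $h$ phases. Then $\mathbb EX_h\le(G+\mathbb EX_h)/(2\ell)$, so $\mathbb EX_h\le G/\ell$ for every $h$.

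*Number of rounds.* An accepted phase uses one audit, and any other phase uses at most $\ell$. Each audit has conditional expected length at most $\tau$, and each phase has $\ell\le\tau$ further rounds. The expected total is

$$
\mathcal O\big(\tau G+\tau\ell(M+1)\big)=\mathcal O\left(\frac{(L+\tau\delta)\Delta}{\varepsilon^2}+\tau^2N^2\log(2R\tau)\right).\qquad∎
$$
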